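\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Corrected Contraction Rates for\\ Mixed-Type Multivariate Regression with Shrinkage Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit the posterior contraction theorem of Wang, Bai and Huang for regression with mixed continuous and discrete responses under global-local shrinkage priors. The theorem cannot be proved at its stated strength: we give counterexamples to it and to its two-step version. We then prove a corrected theorem by a short argument that uses no tests, sieves, coverings or data augmentation. We bound the marginal likelihood from below by the likelihood at \emph{every} parameter value. H\"older's inequality then controls the fit and the sparsity of the posterior together. The rate $(s_0\log p/n)^{1/2}$ is recovered, with a large constant, when the global scale is a suitable power of $p$, the design is well conditioned and the discrete responses are informative about their coefficients. The counterexamples show that none of these qualifications can simply be dropped.
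\end{abstract}

\noindent\textbf{MSC:} Primary 62F15, 62F12; secondary 62J12.\\
\textbf{Keywords:} Hellinger affinity, identifiability, mixed responses, posterior contraction, shrinkage prior.

\section{Introduction}

\subsection{Motivation}

Many studies record measurements, counts and binary indicators on the same subjects. A latent Gaussian vector is a convenient way to link such responses to each other and to a large set of covariates. Wang, Bai and Huang \cite{WBH} combine this construction with global-local priors in their Mt-MBSP model. Their main theorem asserts that, with $n$ observations and $s_0$ relevant covariates among $p$, the posterior of the coefficient matrix contracts faster than $(s_0\log p/n)^{1/2}$. From it they deduce a better rate for a procedure that screens the covariates and then refits.

Both assertions are false as stated. Our aim is to find what is true for this model and to prove it as simply as possible.

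\subsection{Related works}

The closest results are those of Song and Liang \cite{SL} for Gaussian linear regression, and of Zhang and Ghosh \cite{ZG} for several Gaussian responses with unknown covariance. Their proofs have three parts: tests over all small submodels, a prior bound for large submodels, and a lower bound in probability for the marginal likelihood. The argument in \cite{WBH} also uses submodel tests, together with estimates for P\'olya-gamma variables. Ghosh and Deshpande \cite{GD} adapt it to a probit-type model. From \cite{SL} we borrow the choice of a global scale that is a power of $p$, and the practice of counting only the coefficients above a tiny threshold.

Tests can also be avoided by covering the model and summing powers of the prior masses of the pieces, as in Walker, Lijoi and Pr\"unster \cite{WLP} and Zhang \cite[Corollary 3.3]{Z}. Our Lemma \ref{lem:holder} is a counterpart of this idea that needs no covering. Its use of affinities is familiar from the theory of tempered posteriors \cite{BPY,Z}, but we treat the ordinary posterior. A lower bound on the marginal likelihood that holds for all data appears, at the true parameter, in \cite{CSV}. Dominating a normal density by a slightly wider one is a standard bracketing device \cite{GW}.

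Two of our counterexamples adapt known obstructions. One is the minimax lower bound for sparse regression \cite{RWY}. The other is that overdispersion cannot be detected in ungrouped binary data \cite[Section 4.5]{MN}. For a similar reason, the binary latent variances are fixed in \cite{GD}.

\subsection{Our contributions}

\begin{enumerate}
\item We prove that the Mt-MBSP posterior is nearly sparse and fits the law of the data (Theorem \ref{thm:fit}). One calculation covers all response types and the unknown covariance, with no eigenvalue condition on the design. It replaces all three parts of the usual proof.
\item We deduce corrected one-step and two-step rates for the coefficients (Theorem \ref{thm:rate} and Corollary \ref{cor:two}).
\item We disprove Theorems 1 and 4 of \cite{WBH} (Theorem \ref{thm:counter}). In particular, our positive results are not proofs of those theorems as printed.
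\end{enumerate}

Section \ref{sec:model} describes the model. Sections \ref{sec:one} and \ref{sec:two} state the one-step and two-step results, and Section \ref{sec:disc} discusses their limits. The proofs are in Appendix \ref{app} and use no result of \cite{WBH}.

\subsection{Notation}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\preceq$ for the positive semidefinite order. A vector is $m$-sparse if it has at most $m$ nonzero entries. We put $[t]=\min\{1,|t|\}$, which is subadditive, and $\psi(t)=e^t/(1+e^t)$. The variable $Z$ is standard normal. The positive constants $c,C$ may change from line to line. They depend only on the response types, the fixed hyperparameters and the constants in our assumptions.

\section{The Mt-MBSP model}\label{sec:model}

\subsection{Mixed-type responses}

The design $X$ is a fixed $n\times p$ matrix with rows $x_i^\top$, and the response dimension $q$ is fixed. The parameter is $\vartheta=(B,\Sigma)$, where $B$ is a $p\times q$ matrix with rows $b_j^\top$. Independently for each $i$, a latent vector
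\[
\theta_i\sim\mathcal N_q(B^\top x_i,\Sigma)
\]
generates conditionally independent responses of the following types.
\begin{itemize}
\item \emph{Gaussian:} $y_{ik}\sim\mathcal N(\theta_{ik},1)$.
\item \emph{Count:} $y_{ik}$ is binomial with $T\ge2$ trials, or negative binomial with dispersion $r>0$. The success probability is $\psi(\theta_{ik})$.
\item \emph{Categorical:} a Bernoulli or multinomial response. It occupies a block of coordinates, one fewer than the number of classes. Given the earlier coordinates of its block, $y_{ik}$ is binomial with $T-\sum_{j<k}y_{ij}$ trials and success probability $\psi(\theta_{ik})$.
\end{itemize}
The numbers $T$ and $r$ are fixed and known. Count and categorical coordinates are called discrete. We write $f_\vartheta$ for the density of $Y=(y_1,\dots,y_n)^\top$. The true parameter is $\vartheta_0=(B_0,\Sigma_0)$, with density $f_0$ and expectation $E_0$. The set of nonzero rows of $B_0$ is $S_0$, and $s_0=|S_0|\ge1$.

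\subsection{Prior specification}

Under the prior $\Pi$, the rows of $B$ and the matrix $\Sigma$ are independent, with
\[
b_j\mid\xi_j\sim\mathcal N_q(0,\tau\xi_jI_q),\qquad \Sigma\sim\mathcal{IW}(d_1,d_2I_q),\qquad d_1>q-1,\quad d_2>0.
\]
Each $\xi_j$ has density proportional to $\xi^{-v-1}L(\xi)$, where $v>0$. The inverse-Wishart density is
\[
\pi(\Sigma)\propto(\det\Sigma)^{-(d_1+q+1)/2}\exp(-d_2\tr\Sigma^{-1}/2).
\]
We write $\bar f=\int f_\vartheta\,d\Pi(\vartheta)$ for the marginal likelihood, and set
\[
\ell=\log(1/\tau),\qquad h=\tau^{1/4},\qquad S(B)=\{j:\|b_j\|>h\}.
\]

Categorical responses need a normalization. Let $\Delta(\Sigma)$ be the largest value of $|(\Sigma-\Sigma_0)_{jk}|$ over $j,k$ in a common categorical block, with $\Delta=0$ if there is no such block. Let $\Pi_W$ be $\Pi$ conditioned on
\[
W=\{\Delta(\Sigma)\le n^{-1/2}\}.
\]
Using $\Pi_W$ amounts to treating these entries of $\Sigma_0$ as known. For a Bernoulli response this concerns only its latent variance. Without categorical responses, $\Pi_W=\Pi$.

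\section{Asymptotic theory for the one-step posterior}\label{sec:one}

\subsection{Posterior contraction rate}

Our first result needs two assumptions.
\begin{enumerate}[label=(C\arabic*)]
\item The entries of $X$ and $B_0$ are at most $n$ in absolute value. The eigenvalues of $\Sigma_0$ lie in a fixed interval $[1/k_1,k_1]$.
\item $L(\xi)$ has a finite positive limit as $\xi\to\infty$, and $\tau\le(n\vee p)^{-A}$, where $A=\max\{12,4/v\}$.
\end{enumerate}
We measure fit by
\[
D(\vartheta)=-\log\int\sqrt{f_0f_\vartheta},
\]
which is a sum of $n$ nonnegative terms, one for each observation.

\begin{theorem}[fit and sparsity]\label{thm:fit}
There is a constant $M$ such that, for all large $n$ and uniformly under (C1)--(C2),
\[
E_0\,\Pi\big(D(\vartheta)+\ell\,|S(B)|>Ms_0\ell\ \big|\ Y\big)\le\tau^{s_0}.
\]
The same bound holds for $\Pi_W$.
\end{theorem}

To pass from fit to coefficients, we assume that there are sequences $m_n$ and $\varepsilon_n\in(0,1]$, with $m_n/s_0\to\infty$, for which the following hold.
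\begin{enumerate}[label=(C\arabic*),start=3]
\item $s_0\ell=o(n)$, and $\|X\delta\|^2\ge n\varepsilon_n\|\delta\|^2$ for every $m_n$-sparse $\delta$.
\item If there are discrete coordinates, there are a constant $R$ and a sequence $\kappa_n$ with $s_0\ell/n=o(\kappa_n)$ such that
\[
\frac1n\sum_{i\in\mathcal I}[x_i^\top\delta]^2\ge\min\{\kappa_n,\varepsilon_n\|\delta\|^2\}\quad\text{for every $m_n$-sparse }\delta.
\]
Here $\mathcal I$ is the set of $i$ with $|(B_0^\top x_i)_k|\le R$ for all discrete $k$.
\end{enumerate}
Condition (C4) is the eigenvalue condition again, with allowance for the saturation of the logistic link.

\begin{theorem}[corrected contraction rate]\label{thm:rate}
Let $r_n=\{s_0\ell/(n\varepsilon_n)\}^{1/2}$, and let $B^\circ$ consist of the Gaussian and count columns of $B$. There is a constant $M$ such that, for all large $n$ and uniformly under (C1)--(C4),
\begin{align*}
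E_0\,\Pi\big(\|B^\circ-B_0^\circ\|_F>Mr_n\mid Y\big)&\le\tau^{s_0},\\
E_0\,\Pi_W\big(\|B-B_0\|_F>Mr_n\mid Y\big)&\le\tau^{s_0}.
\end{align*}
If $p\ge n$, $\tau=p^{-A}$ and $\varepsilon_n$ is bounded away from zero, then $r_n\asymp(s_0\log p/n)^{1/2}$.
\end{theorem}

\begin{remark}\label{rem:C4}
Condition (C4) holds with $\kappa_n=c$ and $\varepsilon_n=c^3$ if, for each $m_n$-sparse $\delta$, at least $cn$ indices $i\in\mathcal I$ satisfy $|x_i^\top\delta|\ge c\|\delta\|$.

It also follows from (C3) when the entries of $X$ and $XB_0$ are bounded and $s_0^2\ell=o(n\varepsilon_n)$. In that case $(x_i^\top\delta)^2\le Cm_n\|\delta\|^2$, so that
\[
[x_i^\top\delta]^2\ge(x_i^\top\delta)^2\min\{1,(Cm_n\|\delta\|^2)^{-1}\}.
\]
We may therefore take $\kappa_n=\varepsilon_n/(Cm_n)$, after decreasing $m_n$ so that $m_n/s_0$ diverges slowly enough.
\end{remark}

\subsection{Failure of the original statement}

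Theorem 1 of \cite{WBH} asserts that, for \emph{every} $\varepsilon>0$,
\begin{equation}\label{eq:claim}
\sup_{B_0}E_0\,\Pi\big(\|B-B_0\|_F>\varepsilon(s_0\log p/n)^{1/2}\mid Y\big)\longrightarrow0.
\end{equation}
Its hypotheses, with their original labels, are as follows.
\begin{itemize}
\item (A1)--(A2): $n\ll p$ and $s_0\log p=o(n)$.
\item (A3): for sets of $o(n/\log p)$ columns, the Gram matrix divided by $n$ has eigenvalues in $(n^{-k_0},n^{k_0})$. Here $k_0,d>0$, and $k_2=k_0+d$ satisfies $n^{k_2}=o(n/\log p)$.
\item (A4): $1/k_1\le\lambda_{\min}(\Sigma_0)<\lambda_{\max}(\Sigma_0)<k_1$.
\item (B1): $\tau=Cn^{k_2-1-\rho}\exp(n^{k_2-1})$, with $k_2<1$ and $\rho>k_2$. The proof in \cite{WBH} uses $\exp(-n^{1-k_2})$ as the last factor, and we consider both readings.
\item (B2)--(B4): $L$ has a finite positive limit, the entries of $B_0$ are $O(\sqrt{\log p})$, and the discrete responses obey a tail condition that is automatic when they are bounded.
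\end{itemize}
If (B1) is replaced by $\tau=p^{-A}$, these imply (C1)--(C3) with $\varepsilon_n=n^{-k_0}$ and $m_n=(s_0n/\log p)^{1/2}$. Theorem \ref{thm:rate} thus differs from \eqref{eq:claim} in five ways: the normalization $W$, condition (C4), the large constant, the factor $\varepsilon_n^{-1/2}$, and the choice of $\tau$. The next theorem gives a reason for each.

Take $q=2$, $s_0=1$, $p=\lceil e^{\sqrt n}\rceil$ and $k_0=d=1/8$. For large $n$ there is an $n\times p$ matrix $X_*$ with entries $\pm1$ such that every set of at most $cn/\log p$ columns has a normalized Gram matrix with eigenvalues in $[1/2,3/2]$ \cite[Theorem 5.2]{BDDW}. Hence $aX_*$ satisfies (A3) both for $a=1$ and for $a=2n^{-1/16}$. By a \emph{procedure} we mean any data-dependent probability measure $Q(\cdot\mid Y)$ on coefficient matrices.

\begin{theorem}[counterexamples]\label{thm:counter}
The following occur under (A1)--(A4) and (B2)--(B4). The design is $X_*$ unless stated otherwise.
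\begin{enumerate}[label=(\alph*)]
\item With one Gaussian and one Bernoulli response, two parameters can give the same law of $Y$ while their coefficient matrices stay a fixed positive distance apart. No procedure is consistent at both.
\item With one Gaussian and one binomial response with $T=2$, no procedure is consistent uniformly in $B_0$, even when $\Sigma_0$ is known.
\end{enumerate}
In the remaining parts both responses are Gaussian and $\Sigma_0=\diag(1,2)$.
\begin{enumerate}[label=(\alph*),start=3]
\item For either of the designs $aX_*$, every procedure satisfies
\[
\liminf_{n}\ \sup_{B_0}E_0\,Q\Big(\|B-B_0\|_F>\frac1{2a}\Big(\frac{\log p}{n}\Big)^{1/2}\ \Big|\ Y\Big)\ge\frac34.
\]
\item If $n^{-C}\le\tau\le1$, then $E_0\Pi(\|B-B_0\|_F\le1\mid Y)\to0$ whenever $\|B_0\|_F=1$.
\item If $\log p\ll\ell\le n$, then $E_0\Pi(\|B-B_0\|_F\le c\sqrt{\ell/n}\mid Y)\to0$ for a suitable sequence $B_0$.
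\end{enumerate}
\end{theorem}

Parts (a)--(c) refute \eqref{eq:claim} for every prior. Parts (d) and (e) exclude the two readings of (B1), even if $\varepsilon$ is allowed to be large. By Remark \ref{rem:C4}, the example in (a) also satisfies (C1)--(C4) when $\tau=p^{-A}$, so $\Pi_W$ cannot be replaced by $\Pi$ in Theorem \ref{thm:rate}.

\begin{remark}
One gap in the original proof is easy to locate. Its test requires a model size $m\ge s_0$ with $m\log p=o(n^{1-k_2}\delta_n^2)$, where $\delta_n$ is the rate. No such $m$ exists when $\delta_n^2=s_0\log p/n$.
\end{remark}

\section{The two-step procedure}\label{sec:two}

Theorem 4 of \cite{WBH} claims the rate $(s_0\log K_n/n)^{1/2}$ after screening down to $K_n<n$ covariates. It retains (A3), which forces $\log p=o(n)$, so its hypotheses exclude exponential growth of $p$. Its signal condition allows nonzero coefficients of size $n^{-1/4}$. The matrices used for Theorem \ref{thm:counter}(c) meet this condition, yet every procedure has error at least $n^{-1/4}/2$ with nonvanishing probability at one of them. Since $n^{-1/4}\gg(\log n/n)^{1/2}$, that theorem is also false.

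A stronger signal condition restores the improvement. We use a thresholding rule in place of the ranking rule of \cite{WBH}.
\begin{itemize}
\item[] \textbf{Step 1.} Fit $\Pi_W$ with all covariates. Let $\mathcal J$ be the set of rows in which some entry has a posterior median exceeding $\gamma$ in absolute value.
\item[] \textbf{Step 2.} Refit $\Pi_W$ with the covariates in $\mathcal J$ and global scale $n^{-A}$. Set the other rows to zero, and call the resulting distribution $\widetilde\Pi(\cdot\mid Y)$.
\end{itemize}

\begin{corollary}[corrected two-step rate]\label{cor:two}
In the setting of Theorem \ref{thm:rate}, suppose that $\gamma\ge Mr_n$ and $\min_{j\in S_0}\max_k|(B_0)_{jk}|>2\gamma$. Then, uniformly, $\mathcal J=S_0$ with probability tending to one, and for some constant $M'$,
\[
E_0\,\widetilde\Pi\Big(\|B-B_0\|_F>M'\Big(\frac{s_0\log n}{n\varepsilon_n}\Big)^{1/2}\ \Big|\ Y\Big)\longrightarrow0.
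\]
\end{corollary}

\section{Discussion}\label{sec:disc}

The proof of Theorem \ref{thm:fit} works entirely with the latent Gaussian layer. It therefore applies without change to any fixed conditional density of $y_i$ given $\theta_i$, including Poisson, probit and ordinal responses. The response type matters only when fit is converted into coefficient error.

We have not optimized the exponent $A$, and (C4) is sufficient but is not claimed to be necessary. For multinomial responses with several trials, we do not know whether the normalization $W$ can be removed. We also keep $q$ fixed, as in \cite{WBH}, whereas \cite{ZG} allows it to grow for Gaussian responses.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:holder}
Suppose that a measurable function $w$ with values in $(0,1]$ satisfies $\bar f\ge w(\vartheta)f_\vartheta$ for every $\vartheta$. Then, for $0<\alpha<1/2$,
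\[
E_0\int e^{2\alpha D(\vartheta)}w(\vartheta)^{-\alpha}\,d\Pi(\vartheta\mid Y)\le\frac1{w(\vartheta_0)}\int w^{-2\alpha}\,d\Pi.
\]
\end{lemma}

\begin{proof}
The hypothesis at $\vartheta_0$ and at $\vartheta$ gives $\bar f\ge\{w(\vartheta_0)f_0\}^{1-\alpha}\{w(\vartheta)f_\vartheta\}^{\alpha}$. By H\"older's inequality,
\[
E_0\frac{f_\vartheta}{\bar f}\le\frac{\int(\sqrt{f_0f_\vartheta})^{2\alpha}f_\vartheta^{1-2\alpha}}{w(\vartheta_0)^{1-\alpha}w(\vartheta)^{\alpha}}\le\frac{e^{-2\alpha D(\vartheta)}}{w(\vartheta_0)w(\vartheta)^{\alpha}}.
\]
Multiply by $e^{2\alpha D(\vartheta)}w(\vartheta)^{-\alpha}$ and integrate with respect to $\Pi$.
\end{proof}

To construct $w$, we move $B$ slightly and enlarge $\Sigma$ slightly. For $\vartheta=(B,\Sigma)$, let
\[
U(\vartheta)=\big\{(B',\Sigma+H):\ \max_j\|b_j'-b_j\|\le2h,\quad I_q/n\preceq H\preceq2I_q/n\big\}.
\]

\begin{lemma}\label{lem:w}
Assume (C1)--(C2), and put $\lambda=q+2v+1$. There are constants $c,C>0$ and $\alpha\in(0,1/2)$ such that, for all large $n$, the function
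\begin{equation}\label{eq:w}
w(\vartheta)=c\,n^{-q^2}\pi(\Sigma)\,e^{-2\tr\Sigma^{-1}}\prod_{j\in S(B)}\|b_j/\sqrt\tau\|^{-\lambda}
\end{equation}
satisfies, for every $\vartheta$,
\[
\int_{U(\vartheta)}f_{\vartheta'}\,d\Pi(\vartheta')\ge w(\vartheta)f_\vartheta,\qquad w(\vartheta)\le h^{|S(B)|},\qquad\int w^{-2\alpha}\,d\Pi\le Cn^{q^2}.
\]
\end{lemma}

\begin{proof}
\emph{The likelihood on $U(\vartheta)$.} Let $\vartheta'=(B',\Sigma+H)\in U(\vartheta)$ and $e_i=(B-B')^\top x_i$. Since $h\le(n\vee p)^{-3}$, we have $\|e_i\|\le2hnp\le2/n$. The identity $z^\top G^{-1}z=\sup_t(2t^\top z-t^\top Gt)$, valid for positive definite $G$, shows that for all $z$,
\[
(z+e_i)^\top(\Sigma+H)^{-1}(z+e_i)\le z^\top\Sigma^{-1}z+e_i^\top H^{-1}e_i\le z^\top\Sigma^{-1}z+4/n.
\]
Moreover,
\begin{equation}\label{eq:det}
\frac{\det(\Sigma+H)}{\det\Sigma}\le e^{\tr(\Sigma^{-1}H)}\le e^{(2/n)\tr\Sigma^{-1}}.
\end{equation}
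Hence the joint density of $\theta_1,\dots,\theta_n$ under $\vartheta'$ is everywhere at least $e^{-2-\tr\Sigma^{-1}}$ times that under $\vartheta$. Integrating against the conditional density of $Y$ gives
\begin{equation}\label{eq:dom}
f_{\vartheta'}\ge e^{-2-\tr\Sigma^{-1}}f_\vartheta.
\end{equation}

\emph{The prior mass of $U(\vartheta)$.} For $n\ge d_1+q+1$, inequality \eqref{eq:det} and $(\Sigma+H)^{-1}\preceq\Sigma^{-1}$ give $\pi(\Sigma+H)\ge\pi(\Sigma)e^{-\tr\Sigma^{-1}}$. By scaling, the admissible matrices $H$ have volume $cn^{-q(q+1)/2}\ge cn^{-q^2}$.

Let $\zeta$ have the prior law of $b_j/\sqrt\tau$, which does not depend on $n$. Restricting the mixing integral to $\|z\|^2\le\xi\le2\|z\|^2$ shows that the density of $\zeta$ at $z$ is at least $c\|z\|^{-q-2v}$ for large $\|z\|$. Thus $P(\|\zeta-z\|\le1)\ge\|z\|^{-\lambda}$ for large $\|z\|$. If $j\in S(B)$, then $\|b_j/\sqrt\tau\|>1/h\to\infty$. As $\sqrt\tau\le h$, the constraint on row $j$ has prior probability at least $\|b_j/\sqrt\tau\|^{-\lambda}$.

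If $j\notin S(B)$, the constraint holds whenever $\|b_j'\|\le h$. Since $E\xi^{3v/4}<\infty$,
\begin{equation}\label{eq:tail}
P(\|\zeta\|>1/h)\le E\big(\|\zeta\|^{v/2};\ \|\zeta\|>1/h\big)\le h^vE\|\zeta\|^{3v/2}\le\frac{C}{n\vee p}.
\end{equation}
These rows together contribute at least $\{1-C/(n\vee p)\}^p\ge c$. Multiplying the prior bounds and using \eqref{eq:dom} proves the first assertion. The second follows on decreasing $c$, because $\pi$ is bounded and $\lambda\ge1$.

\emph{The negative moment.} The integral of $w^{-2\alpha}$ factors over $\Sigma$ and the rows. If $2\alpha\lambda\le v/2$, then by \eqref{eq:tail} the rows contribute at most $(1+C/p)^p\le e^C$. The integrand for $\Sigma$ is
\[
\pi(\Sigma)^{1-2\alpha}e^{4\alpha\tr\Sigma^{-1}}\propto(\det\Sigma)^{-a_1}e^{-a_2\tr\Sigma^{-1}}.
\]
At $\alpha=0$ we have $a_1>q$ and $a_2>0$. These inequalities persist for small $\alpha>0$, so the integrand remains an integrable inverse-Wishart kernel.
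\end{proof}

These two lemmas suffice for Theorem \ref{thm:fit} and for Gaussian responses. The last lemma handles discrete responses and concerns a single observation. Let $P_{\eta,\Sigma}$ be its law when the latent vector is $\mathcal N_q(\eta,\Sigma)$.

\begin{lemma}\label{lem:id}
Let $\Sigma_0$ be as in (C1), and let $|\eta_{0k}|\le R$ for all discrete $k$. For any $(\eta,\Sigma)$, let $t$ be the total variation distance between $P_{\eta,\Sigma}$ and $P_{\eta_0,\Sigma_0}$. Then
\[
[\eta_k-\eta_{0k}]\le
\begin{cases}Ct&\text{for count coordinates }k,\\ C\{t+\Delta(\Sigma)\}&\text{for categorical coordinates }k.\end{cases}
\]
\end{lemma}

\begin{proof}
If $F$ is monotone on an interval and $|F'|\ge c$ within distance $b$ of $z_0$, then
\begin{equation}\label{eq:mono}
|F(z)-F(z_0)|\ge c\min\{b,|z-z_0|\}.
\end{equation}
The true values range over a compact set, so the constants below are uniform.

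\emph{Count coordinates.} Put $\sigma=\Sigma_{kk}^{1/2}$ and
\[
\mu=E\psi(\eta_k+\sigma Z)^a,\qquad\nu=E\psi(\eta_k+\sigma Z)^{a+1},
\]
where $a=1$ for the binomial and $a=r$ for the negative binomial. These are the means of bounded statistics. For the binomial, use $y/T$ and $y(y-1)/\{T(T-1)\}$. For the negative binomial, use $1\{y=0\}$ and $1\{y=0\}-r^{-1}1\{y=1\}$. Hence $|\mu-\mu_0|+|\nu-\nu_0|\le Ct$.

For fixed $\sigma$, the map $\eta_k\mapsto\mu$ has positive derivative and range $(0,1)$. We may therefore regard $\eta_k$ and $\nu$ as $C^1$ functions of $(\mu,\sigma)\in(0,1)\times(0,\infty)$. Let $\widetilde E$ denote expectation after reweighting the law of $Z$ by $\psi^{a-1}\psi'$, evaluated at $\eta_k+\sigma Z$. Holding $\mu$ fixed gives $\partial_\sigma\eta_k=-\widetilde EZ$, and so
\[
\partial_\sigma\nu=(a+1)\,E(\psi^{a-1}\psi')\ \widetilde E\big\{\psi(\eta_k+\sigma Z)(Z-\widetilde EZ)\big\}>0.
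\]
The last factor is positive because it is the covariance of two strictly increasing functions of $Z$.

We may assume that $t$ is below a small constant. Then $\mu$ lies in a fixed compact subset of $(0,1)$, and
\[
|\nu(\mu,\sigma)-\nu(\mu,\sigma_0)|\le|\nu-\nu_0|+C|\mu-\mu_0|\le Ct.
\]
By \eqref{eq:mono}, $\min\{\sigma_0/2,|\sigma-\sigma_0|\}\le Ct$, and hence $|\sigma-\sigma_0|\le Ct$. Since $\eta_k$ is locally Lipschitz in $(\mu,\sigma)$, the claim follows.

\emph{Categorical coordinates.} Number the coordinates of the block from one, and let
\[
F_k(\eta,\Sigma)=P_{\eta,\Sigma}(y_1=\dots=y_k=0)=Eg(\theta),\qquad g(\theta)=\prod_{j\le k}\{1-\psi(\theta_j)\}^T.
\]
The function $g$ and its first two derivatives are bounded. The derivative of $F_k$ in a covariance direction $H$ is $\frac12\sum_{j,l}H_{jl}E\,\partial_j\partial_lg(\theta)$. Thus $F_k$ is bounded, and is Lipschitz in $\eta_1,\dots,\eta_k$ and in this block of $\Sigma$. Its derivative in $\eta_k$ is continuous and strictly negative. Let $\eta'$ be $\eta_0$ with its $k$th coordinate replaced by $\eta_k$. By \eqref{eq:mono},
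\[
[\eta_k-\eta_{0k}]\le C|F_k(\eta',\Sigma_0)-F_k(\eta_0,\Sigma_0)|\le C\Big\{t+\Delta(\Sigma)+\sum_{j<k}[\eta_j-\eta_{0j}]\Big\}.
\]
Induction on $k$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:fit} and \ref{thm:rate}}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
Take $w$ and $\alpha$ from Lemma \ref{lem:w}. Since $S(B_0)\subset S_0$ and $\log n\le\ell$, condition (C1) gives $w(\vartheta_0)\ge e^{-Cs_0\ell}$. Let $\mathcal E$ be the event in the theorem. As $w\le e^{-\ell|S(B)|/4}$, we have $e^{2\alpha D}w^{-\alpha}\ge e^{\alpha Ms_0\ell/4}$ on $\mathcal E$. Lemma \ref{lem:holder} and Markov's inequality give
\begin{equation}\label{eq:markov}
E_0\Pi(\mathcal E\mid Y)\le e^{(C-\alpha M/4)s_0\ell}.
\end{equation}

For large $n$ we have $U(\vartheta_0)\subset W$. Therefore $\Pi(W\mid Y)\ge w(\vartheta_0)f_0/\bar f$, and $E_0\{1/\Pi(W\mid Y)\}\le e^{Cs_0\ell}$. A probability is at most its square root, so by the Cauchy--Schwarz inequality,
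\begin{equation}\label{eq:cond}
E_0\Pi_W(\mathcal E\mid Y)\le E_0\Big\{\frac{\Pi(\mathcal E\mid Y)}{\Pi(W\mid Y)}\Big\}^{1/2}\le\big\{e^{Cs_0\ell}\,E_0\Pi(\mathcal E\mid Y)\big\}^{1/2}.
\end{equation}
For large $M$, both \eqref{eq:markov} and \eqref{eq:cond} are at most $e^{-s_0\ell}=\tau^{s_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Theorem \ref{thm:fit}, it suffices to consider a fixed $\vartheta$ with $D(\vartheta)\le Cs_0\ell$ and $|S(B)|\le Cs_0$. For categorical columns we may also assume that $\vartheta\in W$. Write column $k$ of $B-B_0$ as $\delta+e$, where $\delta$ is its restriction to $S(B)\cup S_0$. For large $n$, $\delta$ is $m_n$-sparse. The entries of $e$ are at most $h$ in absolute value, so $\|e\|\le1/n$ and $|x_i^\top e|\le1/n$ for all $i$. It remains to show that
\begin{equation}\label{eq:goal}
\varepsilon_n\|\delta\|^2\le Cs_0\ell/n.
\end{equation}

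Suppose that $k$ is Gaussian, and put $u=1+\Sigma_{kk}$ and $u_0=1+(\Sigma_0)_{kk}$. Passing to marginals can only increase the affinity $\int\sqrt{f_0f_\vartheta}$. The formula for the affinity of two normal laws therefore gives
\[
D(\vartheta)\ge\frac{\|X(\delta+e)\|^2}{4(u+u_0)}+\frac n2\log\frac{u+u_0}{2\sqrt{uu_0}}.
\]
Both terms are nonnegative. Since $D(\vartheta)=o(n)$, the second forces $u\le2u_0$ for large $n$. The first then gives $\|X\delta\|^2\le Cs_0\ell$, and (C3) yields \eqref{eq:goal}.

Suppose that $k$ is discrete. Let $t_i$ and $\rho_i$ be the total variation distance and the affinity between the two laws of $y_i$. By the Cauchy--Schwarz inequality, $t_i^2\le1-\rho_i^2\le-2\log\rho_i$, so $\sum_it_i^2\le2D(\vartheta)$. Condition (C4) and Lemma \ref{lem:id} give
\[
\min\{\kappa_n,\varepsilon_n\|\delta\|^2\}\le\frac1n\sum_{i\in\mathcal I}[x_i^\top\delta]^2\le C\,\frac{D(\vartheta)+1}{n}\le\frac{Cs_0\ell}{n}.
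\]
The right side is $o(\kappa_n)$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

Let $E_{jk}$ be the $p\times2$ matrix with a one in position $(j,k)$ and zeros elsewhere.

\emph{(a)} Put $G_\sigma(t)=E\psi(t+\sigma Z)$. This function increases from $0$ to $1$ and satisfies $G_\sigma(-t)=1-G_\sigma(t)$. Define $t_\sigma$ by $G_\sigma(t_\sigma)=3/4$. For each fixed $t$ we have $G_\sigma(t)\to1/2$ as $\sigma\to\infty$, so $t_\sigma\to\infty$.

Take $B_0=t_\sigma E_{12}$ and $\Sigma_0=\diag(1,\sigma^2)$ with $\sigma>1$. All entries of $Y$ are independent, with
\[
y_{i1}\sim\mathcal N(0,2),\qquad P(y_{i2}=1)=\tfrac12+\tfrac14x_{i1}.
\]
This law does not depend on $\sigma$. Choose two values of $\sigma$ with different $t_\sigma$.

\emph{(b)} Take $\Sigma_0=\diag(1,2)$ and $B_0=tE_{12}$, with $t=n^{1/4}$ or $t=2n^{1/4}$. Both choices satisfy (B3), and they give the same law to the first column of $Y$. Since $\psi(z)\le e^z$, the probability that $y_{i2}\ne1+x_{i1}$ for some $i$ is at most $2ne^{1-t}\to0$. The total variation distance between the two laws of $Y$ therefore tends to zero, while the coefficient matrices are $n^{1/4}$ apart.

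\emph{(c)} Put $t=a^{-1}(\log p/n)^{1/2}$, so that $n^{-1/4}\le t\le1$ for large $n$. Consider $B_0=tE_{j1}$ for $j=1,\dots,p$. Each resulting law has Kullback--Leibler divergence $na^2t^2/4=(\log p)/4$ from the law with $B=0$. By Fano's inequality, any randomized guess of a uniformly chosen $j$ is correct with probability at most $1/4+\log2/\log p$. The balls of radius $t/2$ around these matrices are disjoint, so a draw from $Q(\cdot\mid Y)$ provides such a guess. The claim follows.

\emph{(d)} With $\zeta$ as in the proof of Lemma \ref{lem:w}, Markov's inequality gives
\[
\Pi(\|B\|_F\le2)\le e^{4/\tau}\big(Ee^{-\|\zeta\|^2}\big)^p=e^{4/\tau-cp}.
\]
With prior probability bounded away from zero, $\Sigma\preceq I_2$ and $\max_j\xi_j\le p^{4/v}$. Given such values of $\Sigma$ and $\xi$, the $2n$ entries of $Y$ form a centered normal vector whose covariance lies between $I$ and $p^CI$. Hence $\bar f(Y)\ge\exp(-Cn\log p-\|Y\|_F^2/2)$. Since $f_\vartheta\le1$,
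\[
\Pi(\|B\|_F\le2\mid Y)\le\exp\big(4/\tau-cp+Cn\log p+\|Y\|_F^2/2\big).
\]
We have $E_0\|Y\|_F^2=O(n)$, and $p$ exceeds every power of $n$. The left side therefore tends to zero in probability, and so in mean.

\emph{(e)} Take $B_0=tE_{11}$ with $t^2=v\ell/(4n)$. Let $f_*$ and $E_*$ refer to the parameter $(0,\Sigma_0)$, and let $\mathcal E=\{S(B)\ne\emptyset\}$. Condition (C2) holds for large $n$, so Lemma \ref{lem:w} gives $f_*\le Cn^4\bar f$. By \eqref{eq:tail},
\[
E_*\Pi(\mathcal E\mid Y)\le Cn^4\,\Pi(\mathcal E)\le Cn^4ph^v.
\]
Also $\int f_0^2/f_*=e^{nt^2/2}=h^{-v/2}$. By the Cauchy--Schwarz inequality,
\[
E_0\Pi(\mathcal E\mid Y)\le(Cn^4ph^{v/2})^{1/2}\longrightarrow0,
\]
because $\ell\gg\log p$. Outside $\mathcal E$ we have $\|B\|_F\le1/n$, and therefore $\|B-B_0\|_F>t/2$ for large $n$. \qed

\subsection{Proof of Corollary \ref{cor:two}}

By Theorem \ref{thm:rate} and Markov's inequality, with probability at least $1-2\tau^{s_0}$ the first posterior gives mass above $1/2$ to $\{\|B-B_0\|_F\le\gamma\}$. On this event every posterior median is within $\gamma$ of the true entry, so $\mathcal J=S_0$.

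When $\mathcal J=S_0$, Step 2 returns the posterior for the nonrandom design formed by the columns in $S_0$. That model has $s_0\le n$ covariates and global scale $n^{-A}$. It inherits (C1)--(C4), since $A\log n\le\ell$. A second application of Theorem \ref{thm:rate} gives the stated rate. \qed

\end{document}
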